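# Halfspace Projections Beyond the Proximal Limit for Weak MVIs

Claude

*Autonomous unpublished manuscript*

## Abstract

First-order guarantees under the weak Minty variational inequality (MVI) stop at $\rho>-1/L$, where the proximal subproblem ceases to be a contraction. We show that this is not the limit of tractability on bounded domains, or more generally under a mild condition on the operator at infinity. A deterministic halfspace projection method solves such problems for all $\rho>-(1+\frac1{960})/L$ with polynomial, dimension-free oracle complexity. No minimax structure or higher-order smoothness is needed. On the closed range $\rho\ge-1/L$ the complexity is $\tilde{\mathcal O}(1/\epsilon)$ uniformly in $\rho$. For $\rho=-(1+\Delta)/L$ the method pays a factor $D^{\mathcal O(\sqrt\Delta)}$ in the radius $D$ of the domain, and we prove that every deterministic method pays $D^{\Omega(\sqrt\Delta)}$. The method searches directly for a point satisfying the relative error condition, using the fact that its repeated failure forces an associated nonexpansive map to behave like an isometry.

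## 1 Introduction

The weak MVI of Diakonikolas et al. (2021) describes a class of nonmonotone problems that first-order methods can solve. The class grows as its parameter $\rho$ decreases. For $L$-Lipschitz operators, successive works have brought the admissible range to $\rho>-1/L$ (Table 1). Fan et al. (2024) conjectured that this value is the limit (see also Alacaoglu et al., 2024).

The method of Pethick et al. (2025) shows where the value comes from. At the current point $z$, it approximates a proximal step of the operator $S$ until some $v\in S\bar z$ satisfies the one-sided error condition

$$\langle v,z-\bar z\rangle\ge\gamma\|v\|^2.\tag{1}$$

Here their error tolerance is absorbed into $\gamma$. If $\rho>-\gamma$, the pair $(\bar z,v)$ defines a halfspace that separates $z$ from the solution. The restriction $\gamma<1/L$ serves only to make the inner loop contract.

Condition (1) itself does not require $\bar z$ to be close to a proximal point. On a bounded domain in $\mathbb R^d$, Brouwer's theorem shows that it can be met for every $\gamma$. However, Brouwer fixed points take exponentially many queries in general (Hirsch et al., 1989). This leads to the question:

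*Can the error condition be met efficiently for some $\gamma>1/L$?* (⋆)

**Table 1:** Oracle calls needed to make the squared tangent residual at most $\epsilon$, with $\Gamma=1+\rho L$. The last two rows use Assumption 3.2, which holds on every bounded domain.

| Method | Range of $\rho L$ | Complexity | Constraints |
|---|---|---|---|
| Diakonikolas et al. (2021) | $>-1/8$ | $\mathcal O(\epsilon^{-1})$ | ✗ |
| Pethick et al. (2022) | $>-1/2$ | $\mathcal O(\epsilon^{-1})$ | ✓ |
| Fan et al. (2024) | $>-(1-1/e)$ | $\mathcal O(\epsilon^{-1})$ | ✗ |
| Alacaoglu et al. (2024) | $>-1$ | $\tilde{\mathcal O}(\Gamma^{-3}\epsilon^{-1})$ | ✓ |
| Pethick et al. (2025) | $>-1$ | $\mathcal O(\Gamma^{-3}\ln(3/\Gamma)\,\epsilon^{-1})$ | ✓ |
| **Corollary 6.2(i)** | $\ge-1$ | $\tilde{\mathcal O}(\epsilon^{-1})$ | ✓ |
| **Corollary 6.2(ii)** | $-1-\Delta$, $\Delta\le10^{-3}$ | $\tilde{\mathcal O}(\Delta^{-5/2}\epsilon^{-1-\min\{1,80\sqrt\Delta\}})$ | ✓ |

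The answer to (⋆) is yes, with the following consequences.

(i) **A larger range.** Algorithm 1 treats $\rho>-(1+\frac1{960})/L$ in any Hilbert space. The gain is numerically small, but it is independent of the accuracy, the dimension and the domain.

(ii) **No blow-up at $-1/L$.** Pethick et al. (2025) conjecture that an extra dependence on $\rho$ near $-1/L$ is unavoidable. Under Assumption 3.2, we replace the entire dependence by logarithmic factors that do not involve $\rho$.

(iii) **A sharp transition.** The dependence on the radius $D$ is at most polylogarithmic for $\rho\ge-1/L$, and is $D^{\Theta(\sqrt{|\rho|L-1})}$ just beyond. We also show that some assumption at infinity is necessary, and that boundedness does not make every $\rho$ tractable.

## 2 Related work

Correcting an inexact proximal step by a halfspace projection is due to Solodov & Svaiter (1999). Pethick et al. (2022; 2025) adapted the idea to weak MVIs, and our outer loop is theirs. The range $\rho>-1/L$ was first reached by Alacaoglu et al. (2024). A recent preprint (arXiv:2612.33860) obtains it for the unconstrained optimistic gradient method. Pethick et al. (2025, App. G) permit stepsizes above $1/L$ when finer blockwise Lipschitz constants are available. Ellipsoid methods have been developed for Minty and weak Minty conditions on bounded sets (Anagnostides et al., 2025; Soleymani et al., 2026), with complexities that depend on the dimension.

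For general fixed point problems, Diakonikolas (2025) reaches error $\epsilon$ when the Lipschitz constant is $1+\mathcal O(\epsilon/D)$. Her results for a constant excess require a further two-point condition on the map. We obtain a constant excess because (1) asks for less than a fixed point.

We use several classical tools: the parametrization of Minty (1962), the inner contraction of Nemirovski (2004), and matching pursuit (Mallat & Zhang, 1993). The principle that a near-isometry can rotate only slowly from one scale to the next goes back to John (1961). It guides both our algorithm and our lower bound. The latter also uses products of plane rotations (Gragg, 1986) and the resisting oracle of Nemirovski & Yudin (1983).

## 3 Preliminaries

Let $\mathcal H$ be a real Hilbert space, for instance $\mathbb R^d$. We consider the inclusion $0\in Sz:=Fz+Az$ with initial point $z^0$. The goal is a point with $\operatorname{dist}(0,S\bar z)^2\le\epsilon$. An oracle call evaluates $F$ or a resolvent of $A$.

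**Assumption 3.1.**

(i) *$F:\mathcal H\to\mathcal H$ is $L$-Lipschitz with $L>0$.*

(ii) *$A:\mathcal H\rightrightarrows\mathcal H$ is maximally monotone.*

(iii) *Some $z^\star\in\operatorname{zer}S$ with $\|z^0-z^\star\|\le R$ satisfies $\langle v,x-z^\star\rangle\ge\rho\|v\|^2$ for all $(x,v)\in\operatorname{gph}S$.*

**Assumption 3.2** (Far field). *For a known $D>0$, every $(x,v)\in\operatorname{gph}S$ with $\|x-z^0\|>D$ satisfies*

$$\langle v,x-z^0\rangle\ge-\tfrac78L\|x-z^0\|^2.$$

*Remark 3.3.* The assumption is vacuous if $\operatorname{dom}A$ lies within distance $D$ of $z^0$, as in games with bounded strategy sets. It also holds if $\|Fx\|\le\frac34L\|x-z^0\|+M$ and $a\in Az^0$, with $D=8(M+\|a\|)/L$. In particular it covers unconstrained problems with bounded $F$.

**Example 3.4.** On $\mathbb R^2=\mathbb C$, let $A=0$ and $Fx=e^{i\phi(|x|)}x$, where $\phi(t)$ is $\Delta\ln(1/t)$ clipped to $[0,\pi]$. Assumption 3.1 holds with $L=1+\Delta$ (Lemma B.1) and $\rho=-1$. Assumption 3.2 holds because $Fx=x$ for $|x|\ge1$. Near the unique zero we have $Fx=-x$. Hence $\rho$ cannot be increased, and every relaxed proximal step with stepsize below $1/L$ moves nearby points away from the solution.

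## 4 Algorithmic construction

Fix an integer $m\ge1$ and set

$$\omega=\frac1{16m},\qquad\zeta=\frac{\omega^2}7,\qquad\lambda=\frac{2-\omega}{2L},\qquad\gamma=\frac{(2-\omega)^2}{4(1-\omega)L}=\frac1L\Big(1+\frac1{64m(16m-1)}\Big).\tag{2}$$

Thus $\lambda<1/L<\gamma$. We compute proximal points with stepsize $\lambda$, but test them with $\gamma$. For a center $z$, give each $(x,v)\in\operatorname{gph}S$ the coordinates

$$y=x-z+\lambda v,\qquad h=y-\omega(x-z).\tag{3}$$

The map $G:y\mapsto h$ is nonexpansive, and $(x,v)$ satisfies (1) exactly when $\|h\|\le(1-\omega)\|y\|$ (Lemma A.1). So as long as (1) fails, $G$ almost preserves the norm of every point that we query.

On a large sphere, Assumption 3.2 makes $G$ close to the identity. There we can *aim*: given a direction $e$, we can find an input whose image points roughly along $e$. On a tiny sphere aiming is impossible, since $G$ is nearly constant unless the residual is already small. We will show that aiming passes from each sphere to one a third of its radius, unless a query satisfies (1). Some query must therefore succeed.

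To aim at $e$ on the smaller sphere, we write $-e$ approximately as a positive combination of images from the larger sphere. We then query in the direction opposite to the same combination of inputs. The inputs now have a vanishing positive combination, so the corresponding combination $E$ of their images should be small. If it is not, aiming at $-E$ produces a pair that satisfies (1).

---

**Algorithm 1** Halfspace projection with multiscale search

**Require:** $z^0,L,D,\rho,\epsilon$ and an integer $m\ge1$ with $\rho>-\gamma$

**Repeat** for $k=0,1,\dots$

1. $(\bar z^k,v^k)\leftarrow\text{Search}(z^k)$
2. **if** $\|v^k\|^2\le\epsilon$ **return** $\bar z^k$
3. $z^{k+1}=z^k-\alpha_kv^k$ with $\alpha_k=\langle v^k,z^k-\bar z^k\rangle/\|v^k\|^2+\rho$

---

**Algorithm 2** $\text{Search}(z)$

Let $t_j=3^{-j}(D+9\|z-z^0\|)$, and let $J\ge0$ be the least integer with $t_J\le\omega\lambda\sqrt\epsilon/4$. Pick a unit vector $u$, compute $g=\text{Probe}_J(u)$, and call $\text{Aim}_J(-g/\|g\|)$.

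$\text{Probe}_j(u)$, for a unit vector $u$:

1. $x^+\leftarrow z$
2. **repeat** $x\leftarrow x^+$, $\;x^+\leftarrow(\mathrm{id}+\lambda A)^{-1}(z+t_ju-\lambda Fx)$ **until** $\lambda\|Fx^+-Fx\|\le\zeta t_j$
3. $v\leftarrow Fx^+-Fx+(z+t_ju-x^+)/\lambda$
4. **if** $\langle v,z-x^+\rangle\ge\gamma\|v\|^2$ or $\|v\|^2\le\epsilon$, **halt the entire search** with output $(x^+,v)$
5. **return** $g=\big((1-\omega)(x^+-z)+\lambda v\big)/t_j$

$\text{Aim}_j(e)$, for a unit vector $e$:

1. **if** $j=0$ **return** $(e,\text{Probe}_0(e))$
2. $r\leftarrow-e$; $\;n\leftarrow9$ if $m$ divides $j-1$, and $n\leftarrow1$ otherwise
3. **for** $i=1,\dots,n$: $\;(u_i,g_i)\leftarrow\text{Aim}_{j-1}(r/\|r\|)$, $\;c_i\leftarrow\|r\|/(2\|g_i\|)$, $\;r\leftarrow r-c_ig_i$
4. $w\leftarrow\sum_ic_iu_i$, $\;u\leftarrow-w/\|w\|$ (any unit vector if $w=0$), $\;g\leftarrow\text{Probe}_j(u)$
5. $E\leftarrow\|w\|g+\sum_ic_ig_i$
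6. **if** $\frac45\sqrt{1-2\omega}\,\|E\|>\omega\big(\frac{10}3\|w\|+2\sum_ic_i\big)$, call $\text{Aim}_{j-1}(-E/\|E\|)$
7. **return** $(u,g)$

---

**Comparison.** The contraction in Probe is the one used by Pethick et al. (2025). They center it at $z$. We center it at adaptively chosen points $z+t_ju$, which may be far away, and still test (1) at $z$.

## 5 Analysis of the search (Algorithm 2)

This section uses Assumptions 3.1(i), 3.1(ii) and 3.2, but not the weak MVI. We say that a call *returns* if it finishes without halting the search. The proofs are in Appendix A.

**Proposition 5.1** (Rigidity). *If $\text{Probe}_i(u)$ returns $g$ and $\text{Probe}_j(u')$ returns $g'$, then*

$$\langle g,g'\rangle\ge\langle u,u'\rangle-\omega\Big(\frac{t_i}{t_j}+\frac{t_j}{t_i}\Big).\tag{4}$$

*In particular, $\|g\|^2\ge1-2\omega$.*

**Proposition 5.2** (Aiming). *If $\text{Aim}_j(e)$ returns $(u,g)$, then $\langle g,e\rangle\ge\frac45\|g\|$. A call made on line 6 never returns.*

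From now on, let $Q:=2+L^2(D+R)^2/\epsilon$. All constants hidden in $\mathcal O(\cdot)$ are absolute.

**Theorem 5.3.** *Suppose $\|z-z^0\|\le2R$. Then $\text{Search}(z)$ outputs a pair $(\bar z,v)\in\operatorname{gph}S$ that satisfies (1) or $\|v\|^2\le\epsilon$. It makes $\mathcal O\big(m\,Q^{1/m}\ln^3(mQ)\big)$ oracle calls.*

*Remark 5.4.* The aiming error grows by $\mathcal O(\omega)$ per scale, so the recursion needs to branch only once every $m$ scales. Meanwhile $\gamma L-1$ is of order $\omega^2$. This is the source of the square root in our exponents.

## 6 Analysis of the full scheme (Algorithm 1)

**Theorem 6.1.** *Suppose Assumptions 3.1 and 3.2 hold with $\rho>-\gamma$, where $\gamma$ is given by (2). Then Algorithm 1 returns a point with $\operatorname{dist}(0,S\bar z)^2\le\epsilon$ after*

$$\mathcal O\Big(\Big(1+\frac{R^2}{(\gamma+\rho)^2\epsilon}\Big)\,m\,Q^{1/m}\ln^3(mQ)\Big)$$

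*oracle calls. The choice $m=1$ covers every $\rho>-(1+\frac1{960})/L$.*

*Proof.* We use the Fejér argument of Pethick et al. (2025). In an iteration that does not terminate, (1) gives $\alpha_k\ge\gamma+\rho>0$. The weak MVI gives $\langle v^k,z^k-z^\star\rangle\ge\alpha_k\|v^k\|^2$. Hence

$$\|z^{k+1}-z^\star\|^2\le\|z^k-z^\star\|^2-\alpha_k^2\|v^k\|^2\le\|z^k-z^\star\|^2-(\gamma+\rho)^2\epsilon.$$

There are at most $R^2/((\gamma+\rho)^2\epsilon)$ such iterations. By induction $\|z^k-z^0\|\le2R$, so Theorem 5.3 applies to every search. ∎

**Corollary 6.2.** *Suppose Assumptions 3.1 and 3.2 hold.*

(i) *If $\rho\ge-1/L$, then $\mathcal O\big((1+L^2R^2/\epsilon)\ln^8Q\big)$ oracle calls suffice.*

(ii) *If $\rho=-(1+\Delta)/L$ with $0<\Delta\le10^{-3}$, then the number of calls needed is*

$$\mathcal O\Big(\Delta^{-5/2}\,(1+L^2R^2/\epsilon)\,Q^{\min\{1,80\sqrt\Delta\}}\ln^3(Q/\Delta)\Big).$$

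*Proof.* Note that $\gamma L-1>1/(1024m^2)$. For (i), take $m=\lceil\ln Q\rceil$, so that $Q^{1/m}\le e$.

For (ii), take $m=\max\{1,\lfloor1/(40\sqrt\Delta)\rfloor\}$, so that $1/m\le\min\{1,80\sqrt\Delta\}$. If $m=1$, then $\gamma L-1=\frac1{960}\ge\frac{25}{24}\Delta$. Otherwise $\gamma L-1\ge\frac{1600}{1024}\Delta$. In both cases $\gamma+\rho\ge\Delta/(24L)$. ∎

## 7 Tightness

The results below apply to arbitrary deterministic methods. The method knows $A$ and all parameters, and learns about $F$ by evaluating it. First, Assumption 3.2 cannot be dropped, even at the endpoint.

**Proposition 7.1.** *For every method making $n$ evaluations, there is an instance of Assumption 3.1 in $\mathbb R^{n+2}$ with $A=0$, $L=R=1$ and $\rho=-1$ on which the output satisfies $\|F\bar z\|\ge1$.*

*Proof.* Let $z^0=0$ and answer each query $x$ by $\sqrt{1+\|x\|^2}\,e_1$. Choose a unit vector $z^\star$ orthogonal to all queries and to the output. The operator $Fx=\|x-z^\star\|e_1$ agrees with these answers and has $\|F\bar z\|\ge1$. It is 1-Lipschitz, and it satisfies the weak MVI by the Cauchy–Schwarz inequality. ∎

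So $-1/L$ is the correct dimension-free limit when nothing is assumed at infinity. Our main lower bound shows what remains of it on bounded domains.

**Theorem 7.2.** *Let $0<\Delta\le\frac14$. There is a constant $C_\Delta$ such that for every $n\ge1$, some $D\le C_\Delta n^{10/\sqrt\Delta}$ has the following property. Let $A$ be the normal cone of the ball of radius $D$ around $z^0=0$ in $\mathbb R^{2n+2}$. For every method making $n$ evaluations, there is an $F$ satisfying Assumption 3.1 with $L=1$, $R=5$ and $\rho=-(1+\Delta)$ on which the output satisfies $\operatorname{dist}(0,S\bar z)^2\ge\frac34$.*

*Remark 7.3.* At $\epsilon=\frac12$, the theorem forces $\Omega_\Delta(Q^{\sqrt\Delta/20})$ evaluations while $L^2R^2/\epsilon$ stays constant. The exponent of $Q$ in Corollary 6.2(ii) is therefore optimal up to an absolute constant factor. Moreover, $\rho\ge-1/L$ is exactly the range in which the dependence on $D$ can be polylogarithmic. The theorem does not show that the factors $Q^{\Theta(\sqrt\Delta)}$ and $L^2R^2/\epsilon$ must multiply.

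Finally, a barrier exists on bounded domains as well.

**Proposition 7.4.** *There is an absolute constant $C$ such that, on the unit ball of $\ell_2$ with $\rho=-C/L$, no method can guarantee $\operatorname{dist}(0,S\bar z)<1$ within any fixed number of evaluations.*

## 8 Conclusion

The relative error condition can be met efficiently for some stepsizes at which the proximal iteration no longer contracts. On bounded domains, weak MVIs therefore remain tractable past $\rho=-1/L$. What changes at that value is the dependence on the radius, from polylogarithmic to polynomial. The true dimension-free limit of $|\rho|L$ on bounded domains in Hilbert space is finite and at least $1+\frac1{960}$. We have not optimized this constant, and the exact value remains open.

## References

- A. Alacaoglu, D. Kim, S. J. Wright. Revisiting inexact fixed-point iterations for min-max problems: stochasticity and structured nonconvexity. arXiv:2402.05071, 2024.
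- I. Anagnostides, G. Farina, T. Sandholm, B. H. Zhang. A polynomial-time algorithm for variational inequalities under the Minty condition. arXiv:2504.03432, 2025.
- Y. Benyamini, Y. Sternfeld. Spheres in infinite-dimensional normed spaces are Lipschitz contractible. *Proc. Amer. Math. Soc.*, 1983.
- J. Diakonikolas. Pushing the complexity boundaries of fixed-point equations. arXiv:2506.17698, 2025.
- J. Diakonikolas, C. Daskalakis, M. I. Jordan. Efficient methods for structured nonconvex-nonconcave min-max optimization. *AISTATS*, 2021.
- *Exploring theoretical limits and discovering algorithms by optimizing mathematical proofs.* arXiv:2612.33860, 2026.
- Y. Fan, Y. Li, B. Chen. Weaker MVI condition: extragradient methods with multi-step exploration. *ICLR*, 2024.
- W. B. Gragg. The QR algorithm for unitary Hessenberg matrices. *J. Comput. Appl. Math.*, 1986.
- M. D. Hirsch, C. H. Papadimitriou, S. A. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *J. Complexity*, 1989.
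- F. John. Rotation and strain. *Comm. Pure Appl. Math.*, 1961.
- S. Mallat, Z. Zhang. Matching pursuits with time-frequency dictionaries. *IEEE Trans. Signal Process.*, 1993.
- G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*, 1962.
- A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities. *SIAM J. Optim.*, 2004.
- A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.
- T. Pethick, P. Latafat, P. Patrinos, O. Fercoq, V. Cevher. Escaping limit cycles: global convergence for constrained nonconvex-nonconcave minimax problems. *ICLR*, 2022.
- T. Pethick, I. Mavrothalassitis, V. Cevher. Efficient interpolation between extragradient and proximal methods for weak MVIs. *ICLR*, 2025.
- A. Soleymani, G. Farina, P. Jaillet. Resolvent ellipsoid for Minty set inclusions. arXiv:2611.11691, 2026.
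- M. V. Solodov, B. F. Svaiter. A hybrid projection-proximal point algorithm. *J. Convex Anal.*, 1999.

# Appendix

## A Proofs for Section 5 (Analysis of the search)

**Lemma A.1.** *The coordinates (3) of points in $\operatorname{gph}S$ have the following properties.*

(i) *$\|h-h'\|\le\|y-y'\|$.*

(ii) *$\langle v,z-x\rangle\ge\gamma\|v\|^2$ if and only if $\|h\|\le(1-\omega)\|y\|$.*

(iii) *$\|x-z\|\le t_0+8\|y\|$.*

*Proof.* For (i), use $2-\omega=2\lambda L$ to get

$$\|y-y'\|^2-\|h-h'\|^2=2\omega\lambda\big(L\|x-x'\|^2+\langle v-v',x-x'\rangle\big).$$

This is nonnegative because $F$ is $L$-Lipschitz and $A$ is monotone.

For (ii), take the inner product of $h-(1-\omega)y=\omega\lambda v$ with $h+(1-\omega)y=2(1-\omega)(x-z+\gamma v)$. This gives

$$\|h\|^2-(1-\omega)^2\|y\|^2=2\omega\lambda(1-\omega)\big(\gamma\|v\|^2-\langle v,z-x\rangle\big).$$

For (iii), suppose $\|x-z^0\|>D$. Assumption 3.2 and $\lambda L\le1$ give

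$$\langle y+z-z^0,x-z^0\rangle=\|x-z^0\|^2+\lambda\langle v,x-z^0\rangle\ge\tfrac18\|x-z^0\|^2.$$

So in all cases $\|x-z^0\|\le D+8\|y\|+8\|z-z^0\|$. The triangle inequality finishes the proof. ∎

**Lemma A.2.** *$\text{Probe}_j(u)$ makes $\mathcal O(m(j+\ln2m))$ oracle calls. Its pair $(x^+,v)$ lies in $\operatorname{gph}S$ and satisfies $\|y-t_ju\|\le\zeta t_j$. If it returns, then $g=h/t_j$.*

*Proof.* The definition of the resolvent gives $v\in Sx^+$, and line 3 gives $y=t_ju+\lambda(Fx^+-Fx)$. It remains to bound the length of the loop.

The loop iterates a contraction with factor $\lambda L=1-\omega/2$. Its fixed point has coordinate $y=t_ju$, so it is within $9t_0$ of $z$ by Lemma A.1(iii). The first step thus has length at most $18t_0$. After $i$ steps, $\lambda\|Fx^+-Fx\|\le18t_0(1-\omega/2)^i$. The loop therefore stops within $\lceil\frac2\omega\ln(18\cdot3^j/\zeta)\rceil$ steps. ∎

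**Proof of Proposition 5.1.** Write $t=t_i$ and $t'=t_j$. Both probes fail (1). By Lemmas A.1(ii) and A.2,

$$\|h\|^2\ge(1-\omega)^2(1-\zeta)^2t^2\ge\big((1-\omega)^2-2\zeta\big)t^2,$$

and likewise for $h'$. By Lemma A.1(i) and $\|tu-t'u'\|\le t+t'$,

$$\|h-h'\|^2\le\big(\|tu-t'u'\|+\zeta(t+t')\big)^2\le\|tu-t'u'\|^2+5\zeta(t^2+t'^2).$$

Insert these bounds into $2\langle h,h'\rangle=\|h\|^2+\|h'\|^2-\|h-h'\|^2$. Since $7\zeta=\omega^2$, we obtain

$$2\langle h,h'\rangle\ge2tt'\langle u,u'\rangle-2\omega(t^2+t'^2).$$

Dividing by $2tt'$ gives (4). Taking the two probes equal gives the last claim. ∎

**Proof of Proposition 5.2.** All normalizations in Aim are well defined, because $g_i\ne0$ and an update of $r$ at most halves its norm.

For $g\ne0$ and a unit vector $e$, let $s(g,e)=\min_{c\ge0}\|e-cg\|$. Then $s(g,e)\le0.6$ implies $\langle g,e\rangle\ge0.8\|g\|$. Define

$$s_0=0.6,\qquad s_j=0.03+0.57\,\frac{1+((j-1)\bmod m)}m\le0.6\quad(j\ge1).$$

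We prove by induction that any pair returned by $\text{Aim}_j(e)$ has $s(g,e)\le s_j$.

For $j=0$, Lemmas A.1(iii) and A.2 give $\|g-e\|\le\zeta+\omega(9+8\zeta)<0.6$. Now let $j\ge1$.

*Step 1: a call on line 6 cannot return.* Suppose it returns $(u',g')$. The induction hypothesis and Proposition 5.1 give

$$\langle g',E\rangle\le-\tfrac45\|g'\|\|E\|\le-\tfrac45\sqrt{1-2\omega}\,\|E\|.$$

On the other hand, $\|w\|u+\sum_ic_iu_i=0$. Apply (4) to $g'$ and each of $g,g_1,\dots,g_n$, and sum with weights $\|w\|,c_1,\dots,c_n$. This yields

$$\langle g',E\rangle\ge-\omega\Big(\tfrac{10}3\|w\|+2\sum_ic_i\Big).$$

The two bounds contradict the condition on line 6. Hence, if $\text{Aim}_j(e)$ returns, then

$$\tfrac45\sqrt{1-2\omega}\,\|E\|\le\omega\Big(\tfrac{10}3\|w\|+2\sum_ic_i\Big).\tag{5}$$

*Step 2: the vector $p=\sum_ic_ig_i$ approximates $-e$.* Suppose $n=9$. By the induction hypothesis, each update multiplies $\|r\|^2$ by at most $1-0.8+0.25=0.45$. The final value of $r$ is $-e-p$, so

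$$\|e+p\|\le0.45^{9/2}<0.03,\qquad\sum_ic_i\|g_i\|\le\frac1{2(1-\sqrt{0.45})}<1.52.$$

Suppose $n=1$. Rescaling $c_1$ by a positive factor rescales $w$, $p$ and $E$, but changes neither the output nor (5). We may therefore take $c_1$ to be the minimizer defining $s(g_1,-e)$. Then $\|e+p\|\le s_{j-1}$ and $c_1\|g_1\|\le1$.

In both cases, $\|e+p\|\le s_j-0.57/m$ and $\sum_ic_i\|g_i\|\le1.52$.

*Step 3: the new error.* Let $b=\|w\|\|g\|$ and $\hat g=g/\|g\|$. All returned vectors have norm at least $\sqrt{1-2\omega}$, and $\omega/(1-2\omega)\le1/(14m)$. So (5) gives

$$\|E\|\le\frac5{56m}\Big(\tfrac{10}3b+3.04\Big)\le\frac{0.298\,b+0.272}m.$$

Since $e-b\hat g=e+p-E$, it follows that $\|e-b\hat g\|\le s_j\max\{1,b\}$. If $b\le1$, we are done. If $b>1$, the fact that $e$ and $\hat g$ are unit vectors gives

$$\|e-\hat g/b\|=\|\hat g-e/b\|=\|e-b\hat g\|/b\le s_j.\qquad∎$$

**Proof of Theorem 5.3.** The recursion is finite, so every call either returns or halts the search. Suppose that the initial probe returns $g$ and that $\text{Aim}_J(-g/\|g\|)$ returns $(u',g')$. Then $\langle g,g'\rangle\le0$, and Lemma A.1(i) gives $\|g\|\le\|g-g'\|\le2+2\zeta$. The initial probe therefore satisfies

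$$\omega\lambda\|v\|=\|h-(1-\omega)y\|\le(3+3\zeta)t_J\le\omega\lambda\sqrt\epsilon.$$

It would then have halted the search, which is a contradiction. So the search halts, and its output has the stated property.

To count probes, first ignore line 6. Among the levels $1,\dots,j$, exactly $\lceil j/m\rceil$ have $n=9$. A call at level $j\le J$ thus makes at most $P=(J+1)9^{\lceil J/m\rceil}$ probes.

A call on line 6 never returns, so all later work takes place inside it. Such calls are therefore nested and have strictly decreasing levels. There are at most $J$ of them, and each makes at most $P$ probes before the next one starts. In total there are at most $1+(J+1)P$ probes.

Finally, $t_0\le18(D+R)$ gives $9^J=\mathcal O(m^2Q)$. Hence $J=\mathcal O(\ln(mQ))$ and $9^{\lceil J/m\rceil}=\mathcal O(Q^{1/m})$. Multiplying by the cost in Lemma A.2 proves the bound. ∎

## B Proofs for Section 7 (Tightness)

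The instance for Theorem 7.2 is built from a cyclic shift near the solution, which gradually unwinds to the identity farther out. Each evaluation reveals at most one new coordinate at every stage of the unwinding. The key estimate is that in dimension $N$, the unwinding takes only $\mathcal O(\ln N)$ scales for fixed $\Delta$.

**Lemma B.1.** *Let $(V_t)_{t>0}$ be orthogonal matrices with $\|V_t-V_{t'}\|\le\sigma|\ln(t/t')|$. Then $y\mapsto V_{\|y\|}y$, extended by $0$ at $0$, is $(1+\sigma)$-Lipschitz.*

*Proof.* For $0<\|y\|\le\|y'\|$, the two images are at distance at most $\|y'-y\|+\sigma\|y\|\ln(\|y'\|/\|y\|)\le(1+\sigma)\|y'-y\|$. ∎

Let $\mathcal E_i=\operatorname{span}(e_1,\dots,e_i)\subseteq\mathbb R^N$. For $\theta\in[0,\pi/2]$, write $a=\cos\theta$ and $b=\sin\theta$. Let $P_i$ act on coordinates $i,i+1$ by $(s,t)\mapsto(as-bt,bs+at)$, and set $U_\theta=P_1\cdots P_{N-1}$. The vector $o=U_\theta\xi$ is given by

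$$c_N=\xi_N,\qquad c_i=a\xi_i-bc_{i+1},\quad o_{i+1}=b\xi_i+ac_{i+1}\quad(i<N),\qquad o_1=c_1.\tag{6}$$

Thus $U_\theta\mathcal E_i\subseteq\mathcal E_{i+1}$ and $U_0=I$. Also $U_{\pi/2}e_i=e_{i+1}$ for $i<N$.

**Lemma B.2.** *For $\mu\in[\frac14,1)$, the matrix $V_\theta=(U_\theta+\mu I)(I+\mu U_\theta)^{-1}$ is orthogonal, and*

$$\Big\|\frac{dV_\theta}{d\theta}\Big\|\le B(\theta):=\min\Big\{\frac3{\cos\theta},\frac{2N}{1-\mu}\Big\}.$$

*Proof.* Orthogonality follows from $\|(U+\mu I)\xi\|=\|(I+\mu U)\xi\|$. Differentiation gives

$$V'=(1-\mu^2)(I+\mu U)^{-1}U'(I+\mu U)^{-1}.$$

Together with $\|U'\|\le N$, this proves the second bound.

For the first bound, assume $a>0$ and let $p=\xi+U\xi$. For $i<N$, (6) gives $a\xi_i=c_i+bc_{i+1}$ and $ao_{i+1}=bc_i+c_{i+1}$. Hence $ap=Mc$, where $M$ is symmetric tridiagonal with diagonal $(1+a,2,\dots,2,1+a)$ and off-diagonal entries $b$. Since $a+b\ge1$, Gershgorin's theorem gives $M\succeq2(1-b)I\succeq a^2I$. Therefore $\|c\|\le\|p\|/a$.

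Take a second vector $\tilde\xi$, with associated $\tilde c$ and $\tilde p$. Differentiating one rotation at a time gives

$$\langle U'\xi,U\tilde\xi\rangle=\sum_{i<N}(\xi_i\tilde c_{i+1}-c_{i+1}\tilde\xi_i)\le\frac{\|\xi\|\|\tilde p\|+\|p\|\|\tilde\xi\|}a.$$

Put $y=(I+\mu U)\xi$, so that $\|y\|^2=(1-\mu)^2\|\xi\|^2+\mu\|p\|^2$, and define $\tilde y$ in the same way. Using $U+\mu I=(I+\mu U^\top)U$ and then the Cauchy–Schwarz inequality,

$$\langle V'y,V\tilde y\rangle=(1-\mu^2)\langle U'\xi,U\tilde\xi\rangle\le\frac{1+\mu}{a\sqrt\mu}\|y\|\|\tilde y\|\le\frac3a\|y\|\|\tilde y\|.\qquad∎$$

**Proof of Theorem 7.2.** Let $N=2n+2$. Choose $\kappa\in[\frac12,1)$ with $(1+\kappa^2)/(2\kappa)=1+\Delta$, and set $\nu=\sqrt\kappa$ and $\mu=\nu^3$. Since $(1-\kappa)^2=2\kappa\Delta\ge\Delta$, we have $1-\nu\ge\sqrt\Delta/2$.

*Step 1: construction.* Define

$$\ell(\theta)=\int_\theta^{\pi/2}B(\vartheta)\,d\vartheta,\qquad t_{\rm in}=\frac2{(\nu-\kappa)^2},\qquad t_{\rm out}=t_{\rm in}\,e^{\ell(0)/(1-\nu)},\qquad D=2t_{\rm out}+1.$$

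Since $\nu-\kappa\le\frac14$, we have $D\ge65$. Splitting the integral at $\frac\pi2-\frac{1-\mu}N$ gives $\ell(0)\le2+5\ln\frac{\pi N}{2(1-\mu)}$. Thus $D\le C_\Delta n^{10/\sqrt\Delta}$.

Define $\theta(t)$ by requiring $\ell(\theta(t))$ to equal $(1-\nu)\ln(t/t_{\rm in})$ clipped to $[0,\ell(0)]$. Then $\theta(t)=\pi/2$ for $t\le t_{\rm in}$, and $\theta(t)=0$ for $t\ge t_{\rm out}$. By Lemmas B.1 and B.2, the map

$$H(y)=\nu V_{\theta(\|y\|)}y+e_1$$

has Lipschitz constant $\nu(2-\nu)\le1$. So $\mathrm{id}-\kappa H$ is a bijection, and we may define $F$ by

$$x=y-\kappa H(y),\qquad Fx=H(y)-\kappa y.$$

Writing $\delta$ for differences between two points, direct expansion gives

$$\|\delta x\|^2-\|\delta F\|^2=(1-\kappa^2)\big(\|\delta y\|^2-\|\delta H\|^2\big),\tag{7}$$

$$2\kappa\langle\delta F,\delta x\rangle+(1+\kappa^2)\|\delta F\|^2=(1-\kappa^2)\big(\|\delta H\|^2-\kappa^2\|\delta y\|^2\big).\tag{8}$$

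By (7), $F$ is 1-Lipschitz.

Substituting $y=(I+\mu U_\theta)\xi$ with $\theta=\theta(\|y\|)$ gives $x+\kappa e_1=(1-\mu^2)\xi$ and

$$Fx=e_1+\beta(U_\theta-qI)(x+\kappa e_1),\qquad\beta=\frac{\nu(1-\nu^4)}{1-\nu^6},\quad q=\frac\nu{1+\nu^2}\le\frac12.\tag{9}$$

Here $\beta(1-q)=\nu/(1+\nu+\nu^2)\in[\frac14,\frac13]$. In particular, $F(\mathcal E_i)\subseteq\mathcal E_{i+1}$ for $1\le i<N$.

*Step 2: the weak MVI.* Let $y^\star=-(\nu V_{\pi/2}-\kappa I)^{-1}e_1$. Then $\|y^\star\|\le1/(\nu-\kappa)\le t_{\rm in}$, so the corresponding point $z^\star$ is a zero of $F$. By (9), $\|z^\star\|\le\kappa+4\le5$.

If $\|y\|\le t_{\rm in}$, then $\|H(y)-H(y^\star)\|=\nu\|y-y^\star\|$. Otherwise,

$$\|H(y)-H(y^\star)\|\ge\nu(\|y\|-\|y^\star\|)\ge\kappa(\|y\|+\|y^\star\|)\ge\kappa\|y-y^\star\|.$$

In both cases (8) gives $\langle Fx,x-z^\star\rangle\ge-(1+\Delta)\|Fx\|^2$.

It remains to check the boundary $\|x\|=D$. Since $\|x\|\le2\|y\|+1$, we have $\theta=0$ there. By (9), every $v\in Sx$ has the form $sx+f$ with $s\ge\frac14$ and $\|f\|\le2$. Hence

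$$\langle v,x-z^\star\rangle\ge\tfrac14D(D-5)-2(D+5)\ge0,\qquad\|v\|\ge\tfrac14D-2\ge1.$$

*Step 3: the residual on $\mathcal E_{N-1}$.* Let $x\in\mathcal E_{N-1}$. If $\|y\|>t_{\rm in}$, then $\|Fx\|\ge(\nu-\kappa)\|y\|-1\ge1$.

Otherwise $\theta=\pi/2$. The vector $\psi=(1,q,\dots,q^{N-1})$ is orthogonal to $(U_{\pi/2}-qI)\mathcal E_{N-1}$. So (9) gives $\langle\psi,Fx\rangle=1$, and $\|Fx\|^2\ge\|\psi\|^{-2}\ge\frac34$.

Combined with the boundary estimate, this shows $\operatorname{dist}(0,Sx)^2\ge\frac34$ on $\mathcal E_{N-1}$.

*Step 4: the resisting oracle.* Present the method with $x\mapsto WF(W^\top x)$, where the columns $w_1,\dots,w_N$ of the orthogonal matrix $W$ are chosen as the queries arrive. This rotation preserves $A$ and all parameters.

On receiving the $i$th query, choose $w_{2i-1}$ so that the query lies in the span of the first $2i-1$ columns. Then choose any further orthonormal column $w_{2i}$. By (9), the answer is determined by these $2i$ columns.

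Treat the output as query $n+1$. It lies in $W\mathcal E_{N-1}$, so Step 3 applies. ∎

**Proof of Proposition 7.4.** Benyamini & Sternfeld (1983) show that in every infinite-dimensional normed space there is a Lipschitz map from the unit ball to the unit sphere that fixes the sphere pointwise. Let $\Pi$ be such a map on $\ell_2$, with constant $k_0$. Extend it to the whole space by first projecting onto the ball.

Let $A$ be the normal cone of the ball, and define

$$F_ix=\min\{1,10\|x-e_i/9\|\}\,\Pi(x).$$

This operator is $(k_0+10)$-Lipschitz, vanishes at $z^\star=e_i/9$, and equals the identity on the sphere. Every $v\in(F_i+A)x$ therefore satisfies

$$\|v\|\ge\min\{1,10\|x-z^\star\|\}\ge\tfrac9{10}\|x-z^\star\|.$$

So the weak MVI holds with $\rho=-\frac{10}9$. Take $L=k_0+10$ and $C=\frac{10}9L$.

Now run the method with answers given by $\Pi$. For each fixed $x$, we have $\|x-e_i/9\|^2\to\|x\|^2+\frac1{81}>\frac1{100}$ as $i\to\infty$. For large $i$, the operator $F_i$ thus agrees with $\Pi$ at the finitely many queries and at the output. On this instance the output has residual at least 1. ∎
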